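\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\orth}{orth}
\DeclareMathOperator{\spn}{span}
\newcommand{\calo}{\mathcal O}
\newcommand{\rs}{\rho^\ast}
\newcommand{\ts}{\theta^\ast}
\newcommand{\cross}{\mathsf{Cross}}

\title{The trace ratio problem at the cost of one eigenvalue problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The solution of a trace ratio problem spans the dominant $k$-dimensional eigenspace of a $p\times p$ matrix $A-\rs B$, where the optimal ratio $\rs$ is unknown. We show that not knowing $\rs$ increases the worst-case number of matrix-vector products by at most a constant factor. Given an upper bound $\Delta$ for the norm of $A-\rs B$ and a lower bound $\delta$ for its eigengap, a randomized method reaches accuracy $\varepsilon$ with $\calo(k\sqrt{\Delta/\delta}\,\log(p/\varepsilon))$ products. The bound is global, does not involve the conditioning of $B$, and has a gap-free counterpart. Both bounds match the lower bound for the standard eigenvalue problem. In contrast, the Davidson type method for trace ratio problems can be exponentially slower, and its restart can lose the solution with probability tending to one.
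\end{abstract}

\noindent{\it Keywords:} Trace ratio, matrix-vector complexity, polynomial filtering, Schur complement, Davidson's method, linear dimensionality reduction.

\section{Introduction}
Consider two symmetric $p\times p$ matrices $A$ and $B$, and a dimension $1\le k<p$. Assume that $B$ is positive semidefinite with $\rank(B)\ge p-k+1$. We ask how many products of $A$ or $B$ with a vector are needed to solve the trace ratio problem (TR)
\begin{equation}\label{eq:tr}
\rs=\max_{V^TV=I_k}\rho(V),\qquad \rho(V):=\frac{\tr(V^T\!AV)}{\tr(V^T\!BV)}.
\end{equation}
In dimensionality reduction, \eqref{eq:tr} is often replaced by a generalized eigenvalue problem because it is thought to be expensive; see Ngo, Bellalij, and Saad \cite{nbs}. There is a natural benchmark for its cost. A maximizer $V^\ast$ consists of $k$ leading eigenvectors of $A-\rs B$. Suppose that
\[
\|A-\rs B\|\le\Delta,\qquad \lambda_k(A-\rs B)-\lambda_{k+1}(A-\rs B)\ge\delta>0 .
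\]
If $\rs$ were known, block Lanczos with a random start would deliver $V^\ast$ to accuracy $\varepsilon$ with $\calo(k\sqrt{\Delta/\delta}\,\log(p/\varepsilon))$ products (cf.~\cite{mm}).

No such bound is available for the existing TR methods. Bisection \cite{guo} and the Newton type iteration \cite{wang,zln,nbs} solve an eigenvalue problem for $A-\rho B$ at each of several values of $\rho$. The Newton type iteration converges locally quadratically, and globally with a linear rate bounded in terms of the spectrum of $B$ \cite{zln,czbl}. These results count outer iterations, while the intermediate eigenvalue problems may have much smaller gaps than the final one. To avoid solving them, Ferrandi, Hochstenbach, and Oliveira \cite{fho} propose a Davidson type subspace method, which saves many products in their experiments. Their analysis assumes that the search subspace approaches the solution. For the generalized eigenvalue problem, the accelerated bounds of Allen-Zhu and Li \cite{al} contain the square root of the condition number of $B$.

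Our main result is that the benchmark can be met, for every $k$ and every $B$.

\begin{theorem}\label{thm:main}
Let a positive number $\Delta\ge\|A-\rs B\|$ and $\varphi\in(0,\frac12)$ be given. There are randomized algorithms, storing $\calo(k)$ vectors, that return $V$ with $V^TV=I_k$ and have the following properties.
\begin{enumerate}
\item[\rm(a)] Given $0<\delta\le\lambda_k(A-\rs B)-\lambda_{k+1}(A-\rs B)$ and $\varepsilon\in(0,\frac12)$, one obtains
\[
\|\sin\Theta(V,V^\ast)\|_F\le\varepsilon\quad\text{with}\quad
\calo\Big(k\sqrt{\Delta/\delta}\ \log\frac{p\Delta}{\delta\varepsilon\varphi}\Big)\ \text{products}.
\]
\item[\rm(b)] Given $0<\eta\le\Delta$, and with no assumption on the gap, one obtains
\[
\rs-\rho(V)\le\frac{k\eta}{\tr(V^T\!BV)}\quad\text{with}\quad
\calo\Big(k\sqrt{\Delta/\eta}\ \log\frac{p\Delta}{\eta\varphi}\Big)\ \text{products}.
\]
\end{enumerate}
Each error bound holds with probability at least $1-\varphi$. The implied constants are absolute.
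\end{theorem}

Since $2p$ products reveal both matrices, only the range $\Delta/\delta\le p^2$ matters for the product count. There, for fixed $\varphi$, the logarithm in (a) is $\calo(\log(p/\varepsilon))$, exactly as in the benchmark. To our knowledge, these are the first bounds on the total cost of TR that depend on $A-\rs B$ alone.

The main difficulty is specific to $k\ge2$. A polynomial filter needs a threshold between the wanted and the unwanted eigenvalues. For $k=1$ the wanted eigenvalue of $A-\rs B$ is zero, whereas for $k\ge2$ only the sum of the wanted eigenvalues is known. Moreover, a direction that is wanted at $\rs$ may lie deep in the unwanted spectrum at a smaller $\rho$. We therefore bisect on the threshold $\lambda_k(A-\rs B)$, not on the ratio. Each step of this bisection has to find where an eigenvalue of $A-\rho B$ crosses a given level. We show that such a crossing can be found at the cost of one eigenvalue computation, although many values of $\rho$ are visited on the way.

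Section~\ref{sec:overview} collects preliminaries. Section~\ref{sec:method} develops the method. Section~\ref{sec:analysis} proves Theorem~\ref{thm:main} and derives its optimality from \cite{ser}. Section~\ref{sec:davidson} shows that the method of \cite{fho} does not satisfy the same bounds, and Section~\ref{sec:concl} discusses limitations.

Eigenvalues are in decreasing order, $\preceq$ is the Loewner order, and $M[x]:=x^T\!Mx$. The sum of the positive eigenvalues of $M$ is $\tr M_+$. The principal angles between two subspaces form $\Theta(\cdot,\cdot)$. For a $p\times k$ matrix $Y$, $\orth(Y)$ is an orthonormal basis of a $k$-dimensional space containing $\spn(Y)$. Arithmetic is exact, and every call of a randomized routine draws new Gaussian vectors.

\section{Overview of the trace ratio problem}\label{sec:overview}
Define
\[
C(\rho)=A-\rho B,\quad \lambda_i(\rho)=\lambda_i(C(\rho)),\quad \ell_V(\rho)=\tr(V^TC(\rho)V),\quad f(\rho)=\sum_{i=1}^k\lambda_i(\rho).
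\]
Each $\lambda_i$ is continuous and non-increasing. The function $f=\max_V\ell_V$ is strictly decreasing, and $\rs$ is its zero \cite{nbs}. Note that $\ell_V(\rs)=-(\rs-\rho(V))\tr(V^T\!BV)$. We call $\ts:=\lambda_k(\rs)$ the \emph{threshold}.

\subsection{Scaling}\label{sec:scale}
With probability $1-\varphi$, the power method finds a unit vector $x$ with $b:=B[x]\ge\|B\|/2$ in $\calo(\log(p/\varphi))$ steps \cite{kw}. Since $|A[x]-\rs b|\le\Delta$, we have $\rho_-\le\rs\le\rho_-+2\Delta/b$, where $\rho_-=(A[x]-\Delta)/b$. Replace $(A,B)$ by
\[
\big((A-\rho_-B)/(10\Delta),\ B/(5b)\big).
\]
This preserves the maximizers and divides $C(\rs)$ by $10\Delta$. In Sections~\ref{sec:method}--\ref{sec:value} we may thus assume
\begin{equation}\label{eq:scale}
\rs\in[0,1],\qquad \|B\|\le\tfrac25,\qquad |\ts|\le\tfrac1{10},\qquad \|C(\rho)\|\le\tfrac12\ \text{ for }\rho\in[0,1].
\end{equation}

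\subsection{Polynomial filtering}
All our filters are built from the Fej\'er kernel.

\begin{lemma}\label{lem:filter}
For $r\in(0,1]$ there is a polynomial $q_r$ of degree at most $6/\sqrt r$ such that
\begin{enumerate}
\item[\rm(i)] $0\le q_r(x)\le\min\{1,r/|x|\}$ for $-1\le x<0$, and $q_r(0)=1$;
\item[\rm(ii)] $q_r$ is increasing on $[0,\infty)$, where $q_r(x)\le\exp(12\sqrt{x/r})$;
\item[\rm(iii)] $q_r(r)\ge4$, and $q_r(x)\ge q_r(r)\,x/r$ for $x\ge r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take an odd integer $d\in[4/\sqrt r,\,6/\sqrt r]$ and $q_r(x)=\prod_{j=1}^{(d-1)/2}(1+x/\sin^2(j\pi/d))^2$. Then
\[
q_r(-\sin^2t)=\Big(\frac{\sin dt}{d\sin t}\Big)^2,\qquad
q_r(\sinh^2t)=\Big(\frac{\sinh dt}{d\sinh t}\Big)^2\le e^{2dt}\quad(t>0),
\]
which gives (i) and (ii). The first factor is $(1+cx)^2$ with $c\ge d^2/\pi^2\ge1/r$. Since $(1+cx)^2/x$ increases for $x\ge1/c$, (iii) follows.
\end{proof}

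The next lemma is the standard estimate for randomized subspace iteration (cf.~\cite{mm}).

\begin{lemma}\label{lem:cold}
Let $T$ be symmetric with $\|T\|\le1$ and $\lambda_{k+1}(T)\le0$, and let $\tau\in(0,1)$. Let $Z$ contain the orthonormal eigenvectors of $T$ with eigenvalues at least $r$. Take $V=\orth(q_r(T)^\nu\,\Omega)$, with a Gaussian $p\times k$ matrix $\Omega$ and a suitable $\nu=\calo(\log(p/(\tau\varphi)))$. Then, with probability $1-\varphi$,
\[
\|(I-VV^T)Z\|_F\le\tau,\qquad \lambda_i(V^TTV)\ge\lambda_i(T)-2\tau\ \text{ whenever }\lambda_i(T)\ge r.
\]
\end{lemma}
\begin{proof}
In an eigenbasis of $T$, split $\Omega$ into its first $k$ rows $\Omega_1$ and the rest $\Omega_2$. Applying $q_r(T)^\nu$ to the columns of $\Omega\Omega_1^{-1}$ shows that $\|(I-VV^T)Z\|_F\le4^{-\nu}\|\Omega_2\|_F\|\Omega_1^{-1}\|_F$. The product of these two norms is at most polynomial in $p/\varphi$ with probability $1-\varphi$. Indeed, $\mathbb E\|\Omega_2\|_F^2\le pk$, and the norm of each row of $\Omega_1^{-1}$ is distributed as $1/|\mathcal N(0,1)|$. For the second claim, project the span of the first $i$ eigenvectors onto $\spn(V)$. The projection is injective and turns every vector by an angle with sine at most $\tau$. It therefore changes Rayleigh quotients by at most $2\tau$.
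\end{proof}

\section{A threshold method for trace ratio problems}\label{sec:method}
The threshold is found by three nested routines. A \emph{sweep} carries one vector along a decreasing sequence of matrices. Repeated sweeps find the \emph{crossing} of an eigenvalue curve with a given level. Repeated crossings locate $\ts$.

\subsection{Sweep}
Finding the first of $n$ decreasing matrices whose largest eigenvalue is small seems to require several eigenvalue computations. Each would pay a factor $\log p$ for its random start. The next result pays this factor once. It also allows a known negative term of arbitrary norm, which will come from deflation.

\begin{proposition}\label{prop:sweep}
Let $R\in(0,1]$ and $RI\succeq S_0\succeq\dots\succeq S_{n-1}$. Suppose that $S_j=M_j-\Gamma_j$, where $\|M_j\|\le1$ and $\Gamma_j\succeq0$ is explicitly known. With $\calo(R^{-1/2}(n+\log(p/\varphi)))$ products with the matrices $M_j$, one can compute $J\in\{0,\dots,n\}$ such that
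\begin{enumerate}
\item[\rm(i)] if $J\ge1$, a vector $x\ne0$ with $S_{J-1}[x]\ge\frac14R\,\|x\|^2$ is returned;
\item[\rm(ii)] with probability $1-\varphi$, either $J=n$ or $S_J\prec\frac12RI$.
\end{enumerate}
\end{proposition}
\begin{proof}
Set $r=R/100$ and
\[
P_j=M_j+(3-\tfrac12R)I,\qquad D_j=3I+\Gamma_j,\qquad g(\mu)=\mu\,q_r(\mu-1+2r)^4 .
\]
Start with $j=0$ and a Gaussian vector $y=y_0$. One step computes
\[
x=D_j^{-1}\,q_r\big(P_jD_j^{-1}-(1-2r)I\big)^4\,y,\qquad y\leftarrow P_jx=g(P_jD_j^{-1})\,y .
\]
The step is \emph{successful} if $x\ne0$ and $S_j[x]\ge\frac14R\|x\|^2$. In that case we store $x$ and increase $j$ by one. We stop when $j=n$ or after $N$ steps, with $N$ chosen below, and return $J=j$. Thus (i) holds.

To prove (ii), omit the index $j$ for the moment. We have $I\preceq P\preceq4I$ and $P-D=S-\frac12RI$. The positive definite matrix $H=P^{1/2}D^{-1}P^{1/2}$ satisfies
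\begin{equation}\label{eq:H}
I-H^{-1}=P^{-1/2}(S-\tfrac12RI)P^{-1/2}\preceq50\,rI .
\end{equation}
Its eigenvalues $\mu_i$ therefore lie in $(0,1+100r]$. By Lemma~\ref{lem:filter}, the matrix
\[
F:=g(D^{-1}P)=P^{-1/2}g(H)P^{1/2}
\]
has norm at most an absolute constant $K\ge2$. A step replaces $y$ by $F^Ty$.

\emph{An unsuccessful step at most doubles $\|y\|$.} Let $u=P^{-1/2}y$ and $v=P^{1/2}x=g(H)u$. If $\mu\le1-2r$, then Lemma~\ref{lem:filter}(i) gives
\[
(\mu^{-1}-1)\,g(\mu)^2\le(1-\mu)\,q_r(\mu-1+2r)\le3r.
\]
If $\mu>1-2r$, then $\mu^{-1}-1\le3r$. By \eqref{eq:H}, $(S-\frac12RI)[x]\ge-3r(\|u\|^2+\|v\|^2)$. If $\|v\|>\|u\|$, this is at least $-24r\|x\|^2$, and the step is successful. Otherwise, $\|F^Ty\|\le2\|v\|\le2\|u\|\le2\|y\|$.

\emph{The transposed step expands a cone.} Let $\mathcal K_j=\{z: S_j[z]\ge\frac12R\|z\|^2\}$. We claim that
\begin{equation}\label{eq:cone}
z\in\mathcal K_j\quad\Longrightarrow\quad F_jz\in\mathcal K_j\ \text{ and }\ \|F_jz\|\ge16\,\|z\|.
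\end{equation}
Write $\zeta=P^{1/2}z$ in an eigenbasis of $H$. The condition $z\in\mathcal K_j$ reads $\sum_i(1-\mu_i^{-1})\zeta_i^2\ge0$. Since $0\le g(\mu)\le g(1)$ for $0<\mu\le1$, and $g(\mu)\ge g(1)$ for $\mu\ge1$,
\[
\sum_i(1-\mu_i^{-1})\,g(\mu_i)^2\zeta_i^2\ \ge\ g(1)^2\sum_i(1-\mu_i^{-1})\,\zeta_i^2\ \ge\ 0 .
\]
Hence $F_jz\in\mathcal K_j$. Next, $1-\mu_i^{-1}$ is at most $50r$ for all $i$, and at most $-r$ if $\mu_i<1-r$. The indices with $\mu_i\ge1-r$ must therefore carry at least $1/51$ of $\|\zeta\|^2$. For these indices $g(\mu_i)\ge0.99\cdot4^4$. Thus $\|g(H)\zeta\|\ge32\|\zeta\|$, which proves \eqref{eq:cone}.

\emph{The adaptive choice of $j$.} At most $2^N$ index sequences $j_1\le\dots\le j_N$ can occur in $N$ steps. For each sequence with $\mathcal K_{j_N}\ne\{0\}$, fix a unit vector $z\in\mathcal K_{j_N}$, independently of $y_0$, and let $w=F_{j_1}\cdots F_{j_N}z$. The cones satisfy $\mathcal K_j\subseteq\mathcal K_{j-1}$, so \eqref{eq:cone} yields $\|w\|\ge16^N$. Hence $|w^Ty_0|\le4^N$ has probability at most $4^{-N}$. Choose
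\[
N=\lceil\log_2(2pK^n/\varphi)\rceil=\calo(n+\log(p/\varphi)).
\]
By a union bound and Markov's inequality, with probability $1-\varphi$ we have both $\|y_0\|^2\le2p/\varphi$ and $|w^Ty_0|>4^N$ for all these sequences.

Suppose that this event holds, that $J<n$, and that $\lambda_1(S_J)\ge R/2$. Then all $N$ steps were made, fewer than $n$ of them were successful, and the realized sequence has $\mathcal K_{j_N}\supseteq\mathcal K_J\neq\{0\}$. The final vector $y$ satisfies
\[
4^N<|w^Ty_0|=|z^Ty|\le2^NK^n\sqrt{2p/\varphi}\le4^N,
\]
a contradiction.
\end{proof}

\subsection{Crossing}
Fix a level $|\theta|\le\frac12$ and let $M(\rho)=C(\rho)-\theta I$. To solve $\lambda_m(\rho)\approx\theta$, we build an $m$-dimensional subspace on which $M(\rho)$ is positive definite, for $\rho$ as large as possible. As in \cite{al}, vectors are added one at a time. We deflate by Schur complements, which are monotone in $\rho$ and do not require accurate eigenvectors.

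Suppose that $W^T\!M(b)W\succ0$. For $\rho\le b$, define
\begin{equation}\label{eq:schur}
S(\rho)=M(\rho)-\Gamma(\rho),\qquad \Gamma(\rho)=M(\rho)W\,(W^T\!M(\rho)W)^{-1}\,W^T\!M(\rho)\succeq0.
\end{equation}
Then $S(\rho)[x]$ is the minimum of $M(\rho)[\cdot]$ over $x+\spn(W)$. It follows that $S(\rho)$ is non-increasing in $\rho$, and that $S(\rho)[x]>0$ implies $[W\ x]^T\!M(\rho)[W\ x]\succ0$. The next lemma bounds how fast $S$ can decrease, without any reference to the spectrum of $B$.

\begin{lemma}\label{lem:harnack}
Let $a<b$, $S(a)\preceq RI$, and $t(\rho)=(\rho-a)/(b-\rho)$. For a fixed $x$, let $\psi(\rho)=R\|x\|^2-S(\rho)[x]$. Then $\psi/t$ is non-increasing on $(a,b)$.
\end{lemma}
\begin{proof}
Let $x_\rho$ minimize $M(\rho)[\cdot]$ over $x+\spn(W)$. Then $W^T\!M(\rho)x_\rho=0$ and $\psi'(\rho)=B[x_\rho]$. With $w=x_a-x_\rho\in\spn(W)$,
\[
R\|x\|^2\ge M(a)[x_a]=M(\rho)[x_\rho]+M(\rho)[w]+(\rho-a)B[x_a].
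\]
Since $M(b)[w]\ge0$, this gives $\psi(\rho)\ge(b-\rho)B[w]+(\rho-a)B[x_a]$. By the Cauchy--Schwarz inequality,
\[
\psi'\le\big(B[x_a]^{1/2}+B[w]^{1/2}\big)^2\le\Big(\frac1{\rho-a}+\frac1{b-\rho}\Big)\psi=\frac{t'}{t}\,\psi .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:cross}
Let $1\le m\le p$, $|\theta|\le\frac12$, and $r\in(0,\frac12]$. Using $\calo(mr^{-1/2}\log(p/(r\varphi)))$ products and $\calo(m)$ stored vectors, one can compute $\hat\rho=\cross(m,\theta,r)\in[0,1]$ such that, with probability $1-\varphi$,
\begin{enumerate}
\item[\rm(i)] if $\hat\rho<1$, then $\lambda_m(\hat\rho)\le\theta+r$;
\item[\rm(ii)] if $\hat\rho>0$, then $C(\hat\rho)\succeq(\theta-r)I$ on a computed $m$-dimensional subspace, so that $\lambda_m(\hat\rho)\ge\theta-r$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\rho^\circ$ be the largest $\rho\in[0,1]$ with $\lambda_m(M(\rho))\ge r/2$, or $0$ if there is none. Let $L$ be the least integer with $2^{1-L}\le r$, and put $\sigma=r/(2m(L+2))$.

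\emph{One stage.} We are given $b\in[0,1]$ and $W$, with fewer than $m$ columns, such that $W^T\!M(b)W\succ0$. Set $a=0$, so that $S(a)\preceq I$. For $R=1,\frac12,\dots,2^{1-L}$, and as long as $b-a>2\sigma$, perform the following round, which starts with $S(a)\preceq RI$.

With $t$ as in Lemma~\ref{lem:harnack}, define a grid by $\rho_0=a+\sigma$ and $t(\rho_j)=(5/4)^j\,t(\rho_0)$. End it at the first $n$ with $\rho_n\ge b-\sigma$. Since $t(\rho_0)\ge\sigma$ and $t(\rho_{n-1})\le1/\sigma$, we have $n=\calo(\log(1/\sigma))$. Apply Proposition~\ref{prop:sweep} to $S(\rho_0),\dots,S(\rho_{n-1})$. If $J\ge1$, the returned vector satisfies
\[
\psi(\rho_J)\le\tfrac54\,\psi(\rho_{J-1})\le\tfrac{15}{16}R\|x\|^2 .
\]
Thus $S(\rho_J)[x]>0$, and we record the pair $(x,\rho_J)$. In all cases, set $a=\rho_J$. Now either $b-a\le\sigma$ or $S(a)\prec\frac12RI$, as the next round requires.

After the last round, either $b-a\le2\sigma$ or $\lambda_1(S(a))<r/2$. In the second case $a\ge\rho^\circ$, because $\rank\Gamma(a)<m$ implies $\lambda_m(M(a))\le\lambda_1(S(a))$. Hence $a\ge\min\{b,\rho^\circ\}-2\sigma$. A round without a record increases $a$ by exactly $\sigma$. The last record $(x,b')$ therefore satisfies
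\begin{equation}\label{eq:loss}
b'\ge\min\{b,\rho^\circ\}-(L+2)\sigma ,
\end{equation}
and we replace $(W,b)$ by $([W\ x],b')$. If there is no record, the right-hand side of \eqref{eq:loss} is at most zero, and the stage \emph{gives up}.

\emph{All stages.} Run $m$ stages, starting from an empty $W$ and $b=1$. The losses in \eqref{eq:loss} add up to at most $r/2$. If a stage gives up, then $\rho^\circ\le r/2$, and we return $\hat\rho=0$. Here $\lambda_m(M(0))\le\lambda_m(M(\rho^\circ))+r/2\le r$, which is (i). Otherwise, the final $b$ is at least $\rho^\circ-r/2$, and we return $\hat\rho=\min\{1,b+r/2\}\ge\rho^\circ$. Then (i) follows from the definition of $\rho^\circ$, and (ii) holds on $\spn(W)$ because $M(\hat\rho)\succeq M(b)-\frac12rI$.

\emph{Cost.} We store $W$, $AW$, and $BW$. Then $\Gamma(\rho)$ and $(3I+\Gamma(\rho))^{-1}$ can be applied without further products, by the Sherman--Morrison--Woodbury formula. Give each sweep failure probability $\varphi/(mL)$. It then costs $\calo(R^{-1/2}\log(p/(r\varphi)))$ products, and the sum over $R$ is geometric.
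\end{proof}

\subsection{Locating the threshold}
At a point where $\lambda_k(\hat\rho)\approx\theta$, the sign of $f(\hat\rho)$ indicates on which side of $\theta$ the threshold lies. This sign may be expensive to compute, since many eigenvalues can cluster near $\theta$. The next proof shows that the cluster need not be resolved.

\begin{proposition}\label{prop:theta}
For $r_0\in(0,\frac15)$, one can compute $\theta_-\in[-\frac1{10},\frac1{10}]$ such that $\theta_-\le\ts\le\theta_-+r_0$ with probability $1-\varphi$, using $\calo(kr_0^{-1/2}\log(p/(r_0\varphi)))$ products.
\end{proposition}
\begin{proof}
We maintain an interval containing $\ts$, initially $[-\frac1{10},\frac1{10}]$. Let $\theta$ be its midpoint and $12r$ its length. It suffices to establish one of the inequalities
\begin{equation}\label{eq:alt}
\ts\ge\theta-r,\qquad\ts\le\theta+3r ,
\end{equation}
since either reduces the length to at most $9r$. Let $\hat\rho=\cross(k,\theta,r)$. If $\hat\rho=0$, then $\ts\le\lambda_k(0)\le\theta+r$. If $\hat\rho=1$, then $\ts\ge\lambda_k(1)\ge\theta-r$. Otherwise $|\lambda_k(\hat\rho)-\theta|\le r$, and we consider
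\[
u=\sum_{i=1}^k\max\{\lambda_i(\hat\rho),\,\theta+2r\}\ \ge\ f(\hat\rho).
\]
Apply Lemma~\ref{lem:cold} to $C(\hat\rho)-(\theta+r)I$, with $\tau=r/(2k)$. Replacing the eigenvalues in $u$ by the resulting Ritz values of $C(\hat\rho)$ gives a number $\hat u\in[u-r,u]$.

If $\hat u<-r$, then $f(\hat\rho)<0$. Hence $\hat\rho>\rs$ and $\ts\ge\lambda_k(\hat\rho)\ge\theta-r$.

If $\hat u\ge-r$, we claim that $\ts\le\theta+3r$. Otherwise $\lambda_k(\rs)>\lambda_k(\hat\rho)$, so that $\rs<\hat\rho$. Each $\lambda_i(\rs)$ is then at least the $i$th term of $u$, and for $i=k$ it exceeds this term by more than $r$. This gives $0=f(\rs)>u+r\ge0$, which is impossible.

Thus one inequality in \eqref{eq:alt} is always identified. There are $\calo(\log(1/r_0))$ bisection steps, among which we divide $\varphi$. Their costs are bounded by a geometric series in $r^{-1/2}$.
\end{proof}

\subsection{Algorithm}
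Once $\ts$ is located, one more crossing, now for $\lambda_{k+1}$, gives a point from which the gap stays open all the way to $\rs$. From there we alternate filtering with updates of the ratio. Algorithm~\ref{alg} states the method for Theorem~\ref{thm:main}(a). Each of its first four lines is run with failure probability $\varphi/4$.

\begin{algorithm}
\caption{Threshold method for the trace ratio problem}\label{alg}
{\bf Input:} Actions of $A$ and $B$, dimension $k$, bounds $\Delta$ and $\delta$, tolerances $\varepsilon$ and $\varphi$.\\
{\bf Output:} Approximate maximizer $V_n$.\\[1mm]
\begin{tabular}{ll}
{\footnotesize 1:} & Scale $(A,B)$ as in Section~\ref{sec:scale}; set $r=\delta/(60\Delta)$, $\omega=r\varepsilon^2/2$, $n=\lceil\log_{7/4}(k/\omega)\rceil$\\
{\footnotesize 2:} & Compute $\theta_-$ with $\theta_-\le\ts\le\theta_-+r$ (Proposition~\ref{prop:theta})\\
{\footnotesize 3:} & $\rho_0=\cross(k+1,\,\theta_--3r,\,r)$; let $T(\rho)=C(\rho)-(\theta_--r)I$\\
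{\footnotesize 4:} & Compute $V_0$ by Lemma~\ref{lem:cold} for $T(\rho_0)$, with $\tau=\omega/(16k)$\\
{\footnotesize 5:} & {\bf for} $j=0,\dots,n-1$\\
{\footnotesize 6:} & \quad $\rho_{j+1}=\max\{\rho_j,\,\rho(V_j)\}$\\
{\footnotesize 7:} & \quad $V_{j+1}=\orth\big(q_r(T(\rho_{j+1}))\,V_j\big)$\\
{\footnotesize 8:} & {\bf end}
\end{tabular}
\end{algorithm}

\section{Analysis}\label{sec:analysis}
We assume throughout that the randomized routines succeed. It remains to show that one filter application per update of $\rho$ is enough, even though an update may rotate the leading eigenspace by a large angle.

\subsection{A bound for one filtering step}
We say that a $p\times k$ matrix $V$ with orthonormal columns \emph{covers} a symmetric matrix $T$ if $T[y]\le0$ for all $y\perp V$. This property persists when $T$ decreases, and it replaces an assumption on angles. Let $Z$ contain $k$ leading eigenvectors of $T$, and define the deficit
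\[
e(V)=\sum_{i=1}^k\lambda_i(T)-\tr(V^TTV).
\]
If $\lambda_k(T)\ge r$ and $\lambda_{k+1}(T)\le-r$, then expanding the trace in an eigenbasis gives, for every $V$,
\begin{equation}\label{eq:growth}
e(V)\ge2r\,\|\sin\Theta(V,Z)\|_F^2 .
\end{equation}

\begin{proposition}\label{prop:track}
Let $\|T\|\le1$, let $V$ cover $T$, and let $\widetilde V=\orth(q_r(T)V)$. Then $\widetilde V$ covers $T$, and
\begin{enumerate}
\item[\rm(i)] $\tr(\widetilde V^TT\widetilde V)_+\ge\tr T_+-2kr$;
\item[\rm(ii)] if $\lambda_k(T)\ge r$ and $\lambda_{k+1}(T)\le-r$, then $e(\widetilde V)\le e(V)/8$.
\end{enumerate}
\end{proposition}
\begin{proof}
If $y\perp\widetilde V$, then $q_r(T)y\perp V$. Since $x\le x\,q_r(x)^2$ on $[-1,1]$, we get $T[y]\le T[q_r(T)y]\le0$.

Work in an eigenbasis of $T$, with eigenvalues $\lambda_i$. Since $V$ covers $T$, at most $k$ of them are positive. Let $\Lambda$ contain the $s\le k$ eigenvalues that are at least $r$. For the remaining ones, put $\alpha_l=\max\{r,-\lambda_l\}$ and $D=\diag(\alpha_l)$. Then $T\succeq\diag(\Lambda,-D)$. Thus every $y=(y_1,y_2)\perp V$ satisfies $r\|y_1\|^2\le D[y_2]$, and there is a matrix $Y$ with $\|Y\|\le1$ such that $r^{1/2}y_1=-Y^TD^{1/2}y_2$ for all these $y$. With $X=r^{-1/2}D^{1/2}Y$, this means that
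\[
\spn\begin{bmatrix}I_s\\X\end{bmatrix}\subseteq\spn(V),\qquad\text{and so}\qquad
\spn\begin{bmatrix}I_s\\\widetilde X\end{bmatrix}\subseteq\spn(\widetilde V),\quad
\widetilde X_{li}=\frac{q_r(\lambda_l)}{q_r(\lambda_i)}\,X_{li}.
\]
Let $Q$ be an orthonormal basis of this subspace of $\spn(\widetilde V)$. The diagonal blocks of $\Pi=QQ^T$ satisfy $I-\Pi_{11}\preceq\widetilde X^T\widetilde X$ and $\Pi_{22}\preceq\widetilde X\widetilde X^T$. Therefore
\[
\tr\Lambda-\tr(Q^TTQ)\le\sum_{l,i}(\lambda_i+\alpha_l)\,\widetilde X_{li}^2 .
\]
By Lemma~\ref{lem:filter}, $q_r(\lambda_l)/q_r(\lambda_i)\le c\,r^2/(\alpha_l\lambda_i)$. Here $c=1$ is always valid, and $c=\frac14$ is valid if all $\lambda_l\le0$. Using $\lambda_i+\alpha_l\le2\lambda_i\alpha_l/r$, we obtain
\begin{equation}\label{eq:def}
\tr\Lambda-\tr(Q^TTQ)\le2c^2\sum_{l,i}\frac{r^2}{\alpha_l}X_{li}^2=2c^2r\,\|Y\|_F^2 .
\end{equation}
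Now (i) follows from $\|Y\|_F^2\le s$ and $\tr T_+\le\tr\Lambda+(k-s)r$.

In case (ii), $s=k$ and $c=\frac14$. The singular values of $X$ are the tangents of the angles $\vartheta_j$ in $\Theta(V,Z)$. Those of $Y$ are therefore at most $\min\{1,\tan\vartheta_j\}\le\sqrt2\sin\vartheta_j$. By \eqref{eq:growth}, $\|Y\|_F^2\le e(V)/r$, and \eqref{eq:def} gives (ii).
\end{proof}

\subsection{A bound for the approximate solution}
The number of updates of $\rho$ is controlled by a known estimate for the inexact Newton method, which does not involve the slope at the zero \cite[Thm.~2.4]{abdfr}. We include the proof of the version that we use.

\begin{lemma}\label{lem:newton}
Let $h$ be a function on $[0,1]$, and let $0\le\rho_0<\dots<\rho_{n+1}\le1$. For $0\le j\le n$, let $L_j\le h$ be affine with slope at least $-k$, and suppose that $L_j(\rho_j)\ge\frac78h(\rho_j)>0$ and $L_j(\rho_{j+1})=0$. Then $h(\rho_n)\le(4/7)^n\sqrt{2k\,h(\rho_0)}$.
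\end{lemma}
\begin{proof}
With $h_j=h(\rho_j)$ and $d_j=\rho_{j+1}-\rho_j$,
\[
h_j\ge L_{j+1}(\rho_j)\ge\tfrac78h_{j+1}(1+d_j/d_{j+1})\ge\tfrac74h_{j+1}\sqrt{d_j/d_{j+1}}.
\]
Hence $h_n\le(4/7)^nh_0\sqrt{d_n/d_0}$. Finally, $d_n\le1$ and $d_0\ge7h_0/(8k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
After scaling, the gap is at least $6r$, so $\lambda_{k+1}(\rs)\le\theta_--5r$. By Proposition~\ref{prop:cross}(ii), either $\rho_0=0$ or $\lambda_{k+1}(\rho_0)\ge\theta_--4r$. The latter implies $\rho_0<\rs$. In both cases $\rho_0\le\rs$ and $\rho_0<1$, so Proposition~\ref{prop:cross}(i) gives $\lambda_{k+1}(\rho_0)\le\theta_--2r$. By monotonicity,
\[
\lambda_k(T(\rho))\ge r,\qquad\lambda_{k+1}(T(\rho))\le-r\qquad\text{for all }\rho\in[\rho_0,\rs].
\]
All $\rho_j$ lie in this interval, and $\|T(\rho)\|\le1$ there because $r\le\frac1{30}$. The deficit for $T(\rho)$ is $e_\rho(V)=f(\rho)-\ell_V(\rho)$.

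By Lemma~\ref{lem:cold}, $e_{\rho_0}(V_0)\le2k\tau=\omega/8$. Moreover, $V_0$ covers $T(\rho_0)$, since $T(\rho_0)\preceq-rI+2ZZ^T$ and $2\tau^2\le r$. By Proposition~\ref{prop:track}, every $V_j$ covers $T(\rho_j)$, and hence also $T(\rho_{j+1})$. We claim that
\begin{equation}\label{eq:ind}
e_{\rho_j}(V_j)\le\tfrac18\max\{f(\rho_j),\,\omega\}.
\end{equation}
Indeed, either $\rho_{j+1}=\rho_j$, or $\rho_{j+1}=\rho(V_j)$ and then $e_{\rho_{j+1}}(V_j)=f(\rho_{j+1})$. In both cases the induction step is Proposition~\ref{prop:track}(ii).

Suppose that $f(\rho_n)>\omega$. Then \eqref{eq:ind} gives $\ell_{V_j}(\rho_j)\ge\frac78f(\rho_j)>0$ for all $j\le n$. Lemma~\ref{lem:newton} applies with $h=f$, $L_j=\ell_{V_j}$, and $\rho_{n+1}=\rho(V_n)$. As $f(\rho_0)\le k/2$, it gives $f(\rho_n)\le k(4/7)^n\le\omega$, a contradiction.

Thus $f(\rho_n)\le\omega$. Since $\ell_{V^\ast}(\rho_n)\ge0$, both $V^\ast$ and $V_n$ have deficit at most $\omega$ at $\rho_n$. By \eqref{eq:growth}, both are within $\varepsilon/2$ of the leading eigenspace of $T(\rho_n)$ in the metric $\|\sin\Theta\|_F$. This proves the error bound. Each of Lines 1--4, and the whole loop, costs $\calo(kr^{-1/2}\log(p/(r\varepsilon\varphi)))$ products and stores $\calo(k)$ vectors.
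\end{proof}

\subsection{A gap-free bound for the trace ratio value}\label{sec:value}
Without a gap, we approach $\rs$ from the other side. Since $\ell_V$ is decreasing, any lower bound for $\ell_V$ at a point to the right of $\rs$ is also valid at $\rs$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Scale the pair, let $r=\eta/(270\Delta)$, and compute $\theta_-$ with $\theta_-\le\ts\le\theta_-+r$. Let $\rho_0=\cross(k,\theta_-+3r,r)$. Either $\rho_0=0$ or $\lambda_k(\rho_0)\ge\theta_-+2r>\ts$. As before, it follows that $\rho_0\le\rs$ and $\lambda_k(\rho_0)\le\theta_-+4r$. Put
\[
\theta=\theta_-+6r,\qquad T(\rho)=C(\rho)-\theta I,\qquad h(\rho)=k\theta+\tr T(\rho)_++16kr\ \ge\ f(\rho)+16kr.
\]
Compute $V_0$ by Lemma~\ref{lem:cold} for $T(\rho_0)+2rI$, with $\tau=r$. This matrix is bounded above by $rI+ZZ^T$, with $Z$ as in that lemma. Hence $V_0$ covers $T(\rho_0)$.

For $j=0,1,\dots$, let $V_{j+1}=\orth(q_r(T(\rho_j))V_j)$. Let $Q_j$ contain the Ritz vectors of $T(\rho_j)$ from $\spn(V_{j+1})$ with positive Ritz values, and set
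\[
L_j(\rho)=k\theta+\tr(Q_j^TT(\rho)Q_j)+16kr\ \le\ h(\rho).
\]
If $L_j(\rho_j)\le14kr$, stop with $\rho'=\rho_j$. Otherwise, if $L_j(1)\ge0$, stop with $\rho'=1$. Otherwise, continue with the zero $\rho_{j+1}\in(\rho_j,1)$ of $L_j$.

Proposition~\ref{prop:track} gives $L_j(\rho_j)\ge h(\rho_j)-2kr$ at every step. As long as we continue, $h(\rho_j)>14kr$ and $L_j(\rho_j)\ge\frac78h(\rho_j)$. Since $h(\rho_0)\le2k$, Lemma~\ref{lem:newton} shows that we stop after $\calo(\log(1/r))$ steps. Note also that $h(\rho_j)\ge0$ for every $j$, because $f(\rho_0)\ge0$ and $h(\rho_{j+1})\ge L_j(\rho_{j+1})=0$.

At a stop of the first kind, $h(\rho')\le16kr$, so that $f(\rho')\le0$. For both kinds we therefore have $\rho'\ge\rs$ and $L_j(\rho')\ge-2kr$. If $Q=Q_j$ has $s\le k$ columns, the last inequality reads
\begin{equation}\label{eq:Q}
\tr(Q^TC(\rho')Q)+(k-s)\theta\ge-18kr .
\end{equation}

It remains to supply the other $k-s$ directions. Let $\rho''=\cross(k,\theta_--2r,r)$. Either $\rho''=1$ or $\lambda_k(\rho'')\le\theta_--r<\ts$. In both cases $\rho''\ge\rs$ and $\rho''>0$. We thus obtain a $k$-dimensional space $\spn(W)$ on which $C(\rho'')\succeq(\theta-9r)I$. Let $\bar\rho=\min\{\rho',\rho''\}$, and return the $k$ leading Ritz vectors $V$ of $C(\bar\rho)$ from $\spn[Q\ W]$. The first $s$ Ritz values sum to at least $\tr(Q^TC(\rho')Q)$, and all $k$ are at least $\theta-9r$. By \eqref{eq:Q},
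\[
\ell_V(\rs)\ge\ell_V(\bar\rho)\ge-27kr .
\]
In the original scaling this is $\ell_V(\rs)\ge-k\eta$. The cost is bounded as in part (a).
\end{proof}

\subsection{Optimality}
We use the following result of Simchowitz, El Alaoui, and Recht \cite[Main Theorem and Sec.~2]{ser}. There is an absolute $c>0$ such that, for $k\ge1$, $\gamma\in(0,\frac12]$, and $p\ge{\rm poly}(k,1/\gamma)$, a random symmetric $p\times p$ matrix $M$ with the following properties exists. After a deterministic scaling, $\|M\|\le1$ and $\lambda_k(M)-\lambda_{k+1}(M)\ge\gamma/3$. The $k$ largest eigenvalues of $M$ are also its $k$ largest singular values. Any adaptive randomized algorithm using at most $ck\gamma^{-1/2}\log p$ products finds an orthonormal $V$ with
\begin{equation}\label{eq:ser}
\tr(V^T(M^2)^{1/2}V)\ge(1-\gamma/12)\sum_{i=1}^k\lambda_i(M)
\end{equation}
with probability at most $\exp(-p^c)$. Their $M$ is a deformed Wigner matrix, and in this scaling $\lambda_k(M)\ge\frac16$ with probability tending to one.

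Take $A=M$, $B=I$, $\Delta=2$, and $\delta=\gamma/3$. The conclusion of Theorem~\ref{thm:main}(a) implies \eqref{eq:ser} if $\varepsilon^2\le\gamma/12$. When $\lambda_k(M)\ge\frac16$, so does the conclusion of (b) with $\eta=\gamma/72$. Hence, for fixed $\varphi$ and polynomially large $p$, the bound in (b) is optimal up to a constant factor. The same holds for (a) in the range $p^{-\calo(1)}\le\varepsilon\le\sqrt{\gamma/12}$.

\section{Comparison with the Davidson type method}\label{sec:davidson}
The method of \cite[Alg.~2]{fho} starts from a random search subspace of dimension $m_1\ge k$, which we take to be spanned by a Gaussian matrix. It maximizes $\rho(V)$ in this subspace. It then adds leading left singular vectors of the residual $(I-VV^T)C(\rho(V))V$, omitting negligible singular values. At dimension $m_2$, it restarts with the $m_1$ leading Ritz vectors of $C(\rho(V))$. We assume that the projected problems are solved exactly.

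The first example shows that this method can be slow on a problem with $\Delta/\delta=2$, with or without restarts.

\begin{proposition}\label{prop:slow}
Let $k=1$, $n\ge5$, $s=\lceil16m_1+32\log(20n)\rceil$, and $p=1+ns$. There is a diagonal pair with $B\succ0$, $\|A-\rs B\|=2$, and gap $1$ for which the following holds. With probability at least $\frac45$, for every $m_2$, each of the first $n$ iterates of the Davidson type method makes an angle of at least $\pi/3$ with $V^\ast$.
\end{proposition}
\begin{proof}
Let $\beta=1/(40n^3)$ and $a_l=-\sin^2(l\pi/(2n-2))$ for $0\le l<n$. Take
\[
A=\diag(\beta,\,a_0I_s,\dots,a_{n-1}I_s),\qquad B=\diag(\beta,\,I_{ns}).
\]
Then $\rs=1$ and $V^\ast=e_1$, and the norm and the gap are as stated. Let $G_l$ be the $s\times m_1$ blocks of the starting matrix. By \cite[Thm.~II.13]{ds}, all their singular values lie in $[\sqrt s/2,\,3\sqrt s/2]$, except with probability at most $2ne^{-s/32}\le\frac1{10}$. Let $\chi$ be the squared norm of the projection of $e_1$ onto the search subspace. Initially $\mathbb E\chi=m_1/p\le1/(16n)$, so $\chi\le\frac18$ except with probability at most $\frac1{10}$. It suffices to show that, while $\chi\le\frac14$, each of the first $n-1$ expansions increases $\chi$ by at most $1/(8n)$. A restart cannot increase $\chi$.

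After $j\le n-2$ expansions, the unit iterate $v$ has blocks $G_l\,c(a_l)$, where $c$ is a vector polynomial of degree at most $j$. The $a_l$ are Chebyshev extreme points. The vanishing of the $(n-1)$st divided difference of $c$ thus reads $\sum_l''(-1)^lc(a_l)=0$, with the two end terms halved. Consequently, omitting any one term from $\sum_l\|c(a_l)\|^2$ leaves at least a fraction $1/(4n)$ of the sum.

The $a_l$ are at least $n^{-2}$ apart, so all but one are at distance at least $1/(2n^2)$ from $\rho=\rho(v)\in[-1,1]$. Since $v_1^2\le\frac14$, the residual $z=(A-\rho B)v$ satisfies
\[
\|z\|^2\ge\frac19\cdot\frac1{4n^4}\cdot\frac1{4n}\cdot\frac34=\frac1{192n^5},\qquad |z_1|=\beta(1-\rho)|v_1|\le\beta .
\]
As $z$ is orthogonal to the search subspace, $\chi$ increases by $z_1^2/\|z\|^2\le192n^5\beta^2\le1/(8n)$.
\end{proof}

For fixed $m_1$, this is a lower bound of order $p/\log p$, whereas Algorithm~\ref{alg} needs $\calo(\log p)$ products. The Newton type iteration meets a related obstacle. From any $\rho\in[-1,-3\beta]$ it moves to $\rho=0$, where the eigenvalue problem has relative gap $\beta$.

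The second example concerns the restart. Although it preserves the current ratio, it may permanently discard directions that become wanted only at a larger ratio.

\begin{proposition}\label{prop:restart}
Let $k\ge3$, $A=\diag(4k,\,2I_n,\,0_n)$, and $B=\diag(1,\,2I_n,\,I_n)$, so that $\rs=4$ for $n\ge k$. Run the Davidson type method with $m_1=k$, $m_2=2k$, and block size $k$. With probability tending to one as $n\to\infty$, all its iterates satisfy $\rho(V)\le3+1/(k-1)$.
\end{proposition}
\begin{proof}
Let $G_2$ and $G_3$ be the two $n\times k$ blocks of the starting matrix. Let $\mathcal E_2$ and $\mathcal E_3$ be their ranges, embedded in $\mathbb R^p$. The space $\mathcal E=\spn(e_1)\oplus\mathcal E_2\oplus\mathcal E_3$ is invariant under $A$ and $B$, and therefore contains all search subspaces. Use $e_1$ and $G_i(G_i^TG_i)^{-1/2}$, $i=2,3$, as its orthonormal basis. By the law of large numbers, the first iterate tends in these coordinates to $[0\ \ I\ \ I]^T/\sqrt2$. Its ratio tends to $\frac23$, and its residual to $\frac23[0\ \ I\ \ {-I}]^T/\sqrt2$.

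With probability tending to one, the second search subspace $\mathcal U$ is thus a hyperplane of $\mathcal E$ close to $\mathcal E_2\oplus\mathcal E_3$. Its optimal ratio $\rho$ is close to $1$, and $C(\rho)$ has $k$ Ritz values near $0$ and $k$ near $-1$. The intersection $\mathcal U\cap\mathcal E_2$ has dimension at least $k-1$. It consists of exact eigenvectors with eigenvalue $2-2\rho\approx0$, so the restart retains it. The retained space has dimension $k$, and its projection onto $\mathcal E_3$ therefore lies in the span of a single vector $y\neq0$.

All later search subspaces lie in the invariant subspace $\spn(e_1,y)\oplus\mathcal E_2$. The largest trace ratio there is $(4k+2(k-2))/(2+2(k-2))=3+1/(k-1)$.
\end{proof}

\section{Conclusions}\label{sec:concl}
We have determined the matrix-vector complexity of the trace ratio problem in terms of the norm and the eigengap of $A-\rs B$. Up to an absolute constant, it equals the complexity of a single symmetric eigenvalue problem. This holds for every reduced dimension, however ill-conditioned $B$ is, and also in the gap-free setting. Propositions~\ref{prop:slow} and~\ref{prop:restart} show that residual expansion with a monotone restart does not achieve this.

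The result has limitations. The algorithms take $\Delta$ as input, and part (a) also takes $\delta$. The optimality statement is a worst-case one, for polynomially large $p$ and at most polynomially small $\varepsilon$. It does not compare the methods on an individual spectrum, where Lanczos may converge superlinearly. Finally, we have assumed exact arithmetic, and the constants in the sweep are large. Whether a practical subspace method can inherit the same guarantee remains open.

\begin{thebibliography}{99}
\bibitem{al} Z.~Allen-Zhu and Y.~Li. Doubly accelerated methods for faster CCA and generalized eigendecomposition. In {\em Proc.\ ICML}, 2017. arXiv:1607.06017.
\bibitem{abdfr} A.~Y. Aravkin, J.~V. Burke, D.~Drusvyatskiy, M.~P. Friedlander, and S.~Roy. Level-set methods for convex optimization. {\em Math.\ Program.}, 174:359--390, 2019. Numbering as in arXiv:1602.01506.
\bibitem{czbl} Y.~Cai, L.-H. Zhang, Z.~Bai, and R.-C. Li. On an eigenvector-dependent nonlinear eigenvalue problem. {\em SIAM J.\ Matrix Anal.\ Appl.}, 39:1360--1382, 2018.
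\bibitem{ds} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In {\em Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366. North-Holland, 2001.
\bibitem{fho} G.~Ferrandi, M.~E. Hochstenbach, and M.~R. Oliveira. A subspace method for large-scale trace ratio problems. arXiv:2402.02920, 2024.
\bibitem{guo} Y.-F. Guo, S.-J. Li, J.-Y. Yang, T.-T. Shu, and L.-D. Wu. A generalized Foley--Sammon transform based on generalized Fisher discriminant criterion and its application to face recognition. {\em Pattern Recognit.\ Lett.}, 24:147--158, 2003.
\bibitem{kw} J.~Kuczy\'nski and H.~Wo\'zniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. {\em SIAM J.\ Matrix Anal.\ Appl.}, 13:1094--1122, 1992.
\bibitem{mm} C.~Musco and C.~Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. In {\em Proc.\ NIPS}, 2015.
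\bibitem{nbs} T.~T. Ngo, M.~Bellalij, and Y.~Saad. The trace ratio optimization problem. {\em SIAM Rev.}, 54:545--569, 2012.
\bibitem{ser} M.~Simchowitz, A.~El Alaoui, and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In {\em Proc.\ STOC}, 2018. arXiv:1804.01221.
\bibitem{wang} H.~Wang, S.~Yan, D.~Xu, X.~Tang, and T.~Huang. Trace ratio vs.\ ratio trace for dimensionality reduction. In {\em Proc.\ CVPR}, 2007.
\bibitem{zln} L.-H. Zhang, L.-Z. Liao, and M.~K. Ng. Fast algorithms for the generalized Foley--Sammon discriminant analysis. {\em SIAM J.\ Matrix Anal.\ Appl.}, 31:1584--1605, 2010.
\end{thebibliography}
\end{document}
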